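\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Super-Exponential Thresholds for Testing the Proportional Hazards
Assumption with Streams of Grouped Survival Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Survival data that arrive in blocks often have event times recorded on a coarse
grid and a baseline hazard that changes from block to block. We determine how
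many blocks of size $n$ can then be combined in a test of the proportional
hazards (PH) assumption. The grid is fixed, the covariates are bounded, the
baseline hazard increments are arbitrary within a compact interval of positive
numbers, and both $n$ and the number of blocks $K$ grow. If the covariate vector
takes $d$ values, then for almost every regression coefficient the critical
number of blocks is $\exp\{n^{(d+1)/2+o(1)}\}$. If the linear predictor has a
uniformly bounded density, the critical number is doubly exponential, with
$\log\log K$ of order $n$. Below the threshold, an online updating test that
stores a fixed number of summaries has a chi-squared null limit and full local
power. Above it, no test, even one with access to all the data, has power
asymptotically exceeding its size uniformly over the baselines against
departures of order $(nK)^{-1/2}$. With $d$ covariate values and for almost
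every coefficient, we also show that an infinite stream identifies the
coefficients to within $\exp\{-n^{d+o(1)}\}$, and in the worst case no better.
\end{abstract}

\section{Introduction}\label{sec:intro}

Disease registries accumulate time-to-event data over decades, and it is natural
to analyze them one block at a time. Such streams have two common features.
Event times are recorded in whole months or years, so ties are heavy. The
baseline hazard also moves as diagnosis and treatment change. For example, the
lymphoma data analyzed by \citet{xue2020} consist of 140 quarterly blocks
spanning 35 years, with about 47,000 events in 60 months of follow-up.

\citet{xue2020} combined the test of \citet{gt1994} with the online updating
scheme of \citet{schifano2016} to check the proportional hazards (PH) assumption
of the Cox model \citep{cox1972} without storing past records. Their theorem
covers $K=O(n^\gamma)$ blocks of size $n$ for certain $\gamma<1/3$, and ties are
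handled by the approximation of \citet{efron1977}. This raises the question of
how long a stream can really be. Without ties, the partial likelihood score of a
block has mean zero whatever its baseline. Grouping destroys this property, and
any bias left in a block is repeated $K$ times while the noise grows only like
$K^{1/2}$.

The grouped Cox model is a complementary log-log regression \citep{pg1978}.
Recent treatments of ties by \citet{tan2020} and \citet{baer2026} concern other
models, in which covariates multiply the discrete hazard or its odds. With one
baseline per block, the grouped model is an incidental parameter problem
\citep{ns1948}. Exactly unbiased estimating functions \citep{bonhomme2012} are
known in binary response models only for special links
\citep{chamberlain2010,ddm2020}. Bias corrections of fixed order
\citep{wl1996,hn2004,bjw2026} allow $K$ to be a power of $n$, and
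\citet{dw2023} study corrections that can be iterated indefinitely.
\citet{cfhn2013} obtained exponential shrinkage of identified sets for average
effects in certain panel models. These results do not locate the point at which
efficient inference becomes impossible.

In this work we locate that point for the grouped Cox model with a fixed grid,
bounded covariates, and baseline increments in a compact interval of positive
numbers. It lies beyond every exponential function of $n$ in both of the designs
we consider. When the covariate vector takes $d$ values, the threshold is
$\log K=n^{(d+1)/2+o(1)}$ for almost every coefficient. A comparison of two
groups thus has threshold $\exp\{n^{3/2+o(1)}\}$. When the linear predictor has
a uniformly bounded density, any block size with $n/\log\log K\to\infty$
suffices, and $n\le\log\log K$ does not. Below the threshold we construct an
online test with full local power. Above it no test has nontrivial local power
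uniformly over the baselines, so storing the raw data would not move the
threshold. With $d$ covariate values, and again for almost every coefficient, a
second scale appears: violations of PH smaller than $\exp\{-n^{d+o(1)}\}$ can be
completely invisible in an infinite stream.

The exponent has an arithmetic origin. A subject with relative risk $r_i$
survives an interval with probability $e^{-ar_i}$, where $a$ is the baseline
increment. Replacing $a$ by $a+\ii\omega$ rotates this number through the angle
$\omega r_i$. When all the angles nearly return to zero together, their small
remainders can imitate a change in the coefficients. With $d$ relative risks, a
return to within $n^{-1/2}$ typically takes until $\omega\approx n^{(d-1)/2}$.
Extrapolating from real baselines to that point needs weights of size roughly
$e^{n\omega}$, which a stream can conceal once $\log K$ exceeds $n\omega$. Most
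of our work goes into showing that there is no earlier obstruction.

Section~\ref{sec:cox} sets out the model and the full data benchmark.
Section~\ref{sec:online} presents the online test and the three theorems, and
Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendices.

\section{Grouped Proportional Hazards Model}\label{sec:cox}

\subsection{Notation and Preliminaries}

Follow-up is divided into a fixed number $J\ge2$ of intervals. Each block
$k=1,\ldots,K$ contains $n$ subjects, and $N=nK$. Subject $i$ has covariates
$X_{ki}\in\mathbb R^p$ and is followed at most to the end of interval
$C_{ki}\in\{1,\ldots,J\}$. During interval $\ell$ the hazard is
$\lambda_{0k}(t)\exp(X_{ki}^\top\beta_\ell)$, and only the interval containing
an event is recorded. Let $a_{k\ell}$ be the integral of $\lambda_{0k}$ over
interval $\ell$. A subject at risk survives that interval with probability
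$\exp\{-a_{k\ell}\exp(X_{ki}^\top\beta_\ell)\}$. We consider
\begin{equation}\label{eq:alt}
\beta_\ell=\beta+N^{-1/2}G_\ell\theta,\qquad \ell=1,\ldots,J,
\end{equation}
where the $G_\ell$ are given diagonal matrices, none of whose diagonal entries
is constant in $\ell$. The PH assumption is $H_0:\theta=0$. The vector $\beta$
is an interior point of a known compact set $\cB$. We assume throughout:
\begin{itemize}
\item[C1.] The pairs $(X_{ki},C_{ki})$ are independent with a common fixed law.
The covariates are bounded with nonsingular covariance, and
$\Pr(C_{ki}=J\mid X_{ki})$ is bounded away from zero. Given the covariates, the
event times are independent of each other and of the censoring.
\item[C2.] Each $a_{k\ell}$ lies in a known interval $[a_-,a_+]$ with
$0<a_-<a_+<\infty$. It is otherwise arbitrary, and may be any measurable
function of the covariates of block $k$.
\end{itemize}

In the \emph{continuous case}, $X^\top b$ has a density bounded uniformly over
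$b\in\cB$. This holds if one covariate has a bounded density given the others
and its coefficient is bounded away from zero on $\cB$.

In the \emph{discrete case}, $X$ takes exactly $d\ge2$ values
$x^{(1)},\ldots,x^{(d)}$. Let $r(b)\in\mathbb R^d$ have entries
$\exp(b^\top x^{(h)})$. We call $\beta$ \emph{Diophantine} if for each $\eta>0$
there is $c>0$ such that, for all nonzero $j\in\mathbb Z^d$,
\begin{equation}\label{eq:dio}
|j^\top r(\beta)|\ge c|j|^{-(d-1)-\eta},\qquad
\dist\{j,\mathbb R\,r(\beta)\}\ge c|j|^{-1/(d-1)-\eta}.
\end{equation}
Lebesgue almost every $\beta$ is Diophantine. Indeed, \citet{km1998} proved that
if real analytic functions $1,f_2,\ldots,f_d$ on a domain are linearly
independent, then $(1,f_2,\ldots,f_d)$ satisfies the first inequality almost
everywhere. This applies to $f_h(\beta)=\exp\{\beta^\top(x^{(h)}-x^{(1)})\}$.
The second inequality follows by Khintchine's transference principle
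\citep[Chapter~V]{cassels1957}.

\subsection{Benchmark for the Entire Dataset}

The data from one block in one interval form a \emph{table}. It consists of the
covariates $x_i$ of the subjects at risk and their survival indicators $Z_i$.
For parameter values $(a,b)$, put $r_i=\exp(x_i^\top b)$, $q_i=e^{-ar_i}$,
$v_i=(ar_i)^2q_i/(1-q_i)$ and $\bar x=\sum v_ix_i/\sum v_i$. The efficient score
and information for $b$ are
\begin{equation}\label{eq:score}
S(a,b)=-\sum_i(x_i-\bar x)\frac{ar_i}{1-q_i}(Z_i-q_i),\qquad
I(a,b)=\sum_iv_i(x_i-\bar x)(x_i-\bar x)^\top.
\end{equation}
Let $S_{k\ell}$ and $I_{k\ell}$ be their values in table $(k,\ell)$ at the true
parameters. Define $\cI_\ell=\sum_k\E I_{k\ell}$ and
\begin{equation}\label{eq:H}
H=\sum_\ell G_\ell\cI_\ell G_\ell-\Big(\sum_\ell G_\ell\cI_\ell\Big)
\Big(\sum_\ell\cI_\ell\Big)^{-1}\Big(\sum_\ell\cI_\ell G_\ell\Big).
\end{equation}
If the blocks are known to share one fixed baseline, the pooled data follow the
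parametric model of \citet{pg1978}. Its likelihood ratio test of $H_0$ is
asymptotically noncentral $\chi^2_p$ with noncentrality
$\lim\theta^\top H\theta/N$. We say that a test has \emph{full local power} if
it attains the noncentrality $\theta^\top H\theta/N$.

\section{Online Updated Test and its Limits}\label{sec:online}

\subsection{Cumulative Statistic}

Section~\ref{sec:table} defines a corrected score $U$ and an information
estimate $\hat I$ for a table at a trial value $b$. We use them in a recursion
of the kind proposed by \citet{schifano2016}, separately for each interval.

Let $K_0=\lceil\min(K^{1/2},\log n)\rceil$. For each of the first $K_0$ tables,
maximize the likelihood over $[a_-/2,2a_+]\times\cB$. Let $b_{K_0\ell}$ be the
average of the estimated coefficients, and set $\hat\cI_{K_0\ell}=nK_0\Id$. For
$k>K_0$, evaluate $U_{k\ell}$ and $\hat I_{k\ell}$ at $b_{k-1,\ell}$ and update
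\begin{equation}\label{eq:rec}
\hat\cI_{k\ell}=\hat\cI_{k-1,\ell}+\hat I_{k\ell},\qquad
b_{k\ell}=b_{k-1,\ell}+\hat\cI_{k\ell}^{-1}U_{k\ell}.
\end{equation}
Only $J$ vectors and $J$ matrices pass from one block to the next. At the end,
let $\bar b=(\sum_\ell\hat\cI_{K\ell})^{-1}\sum_\ell\hat\cI_{K\ell}b_{K\ell}$,
and let $\hat H$ be \eqref{eq:H} with $\hat\cI_{K\ell}$ in place of $\cI_\ell$.
The statistic has the form used by \citet{gt1994}:
\[
T_K(G)=Q^\top\hat H^{-1}Q,\qquad
Q=\sum_\ell G_\ell\hat\cI_{K\ell}(b_{K\ell}-\bar b).
\]

\subsection{How to Correct the Score of a Table}\label{sec:table}

Let $0<r_-\le r_+$ bound the relative risks for $b\in\cB$. With $\varepsilon$ as
in Theorem~\ref{thm:upper}, set
\[
\begin{array}{lllll}
\text{discrete:}&m=\lceil\log^2n\rceil,&B=\lceil\log n\rceil,&
\sigma=\lfloor n^{1/2}/\log^3n\rfloor,&L=n^{(d-1-\varepsilon)/2};\\[3pt]
\text{continuous:}&m=\lceil(n\ell_K)^{1/2}\rceil,&B=\lceil(n/m)^{1/3}\rceil,&
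\sigma=1,&L=n^7\log K,
\end{array}
\]
where $\ell_K=\max(1,\log\log K)$. Put $n_0=mB^2\sigma^2$,
$\omega_0=1/(16e^3r_+)$, and
\[
m_0=\lfloor c_1m\rfloor,\quad m_1=\lfloor mr_-/(4r_+)\rfloor,\quad
m_2=m_1+\lceil3mr_+/r_-\rceil,\quad m_3=\lfloor c_2m\rfloor.
\]
The small constants $c_1,c_2$, and $c_0,c_*$ below, are fixed in
Appendix~\ref{app:A}. They depend on bounds for the quantities in our
assumptions, but not on $\beta$ or the baselines. Under the hypotheses of
Theorem~\ref{thm:upper},
\begin{equation}\label{eq:sizes}
B\to\infty,\qquad n^{2/3}\le n_0=o(n),\qquad\log(nL)=o(m),\qquad L/m^6\to\infty.
\end{equation}

Call a table \emph{balanced} if its risk set has at least $c_*n$ members, its
centered sum of squares matrix of covariates is at least $c_*n\Id$, and, in the
discrete case, each covariate value occurs at least $c_*n$ times. From a
balanced table we set aside the following disjoint subsamples, without looking
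at the $Z_i$.
\begin{itemize}
\item There are $m_2$ \emph{filter groups} of size $B\sigma^2$. In the discrete
case each has a single covariate value, and the values are used in cyclic order.
In the continuous case they are consecutive groups at the start of the risk set.
\item There are $m_0$ \emph{expansion groups}. The first two have size $n_0$ and
the others have size $B$.
\item There is a \emph{pilot} of size $n_0$ and, in the discrete case, a
\emph{reserve} of $2n_0$ subjects with covariate value $x^{(1)}$.
\end{itemize}
These use $O(n_0)$ subjects. The others form the \emph{main sample}.

Let $\hat a\in[a_-,a_+]$ minimize $|\sum_{\rm pilot}(Z_i-e^{-\hat ar_i})|$, and
put $\hat I=I(\hat a,b)$, $z=a-\hat a$ and $u_i=Z_ie^{\hat ar_i}$. Under $(a,b)$
and given the pilot, a monomial $u_A=\prod_{i\in A}u_i$ in the other subjects
has mean $e^{-zs_A}$, where $s_A=\sum_{i\in A}r_i$. A linear combination of
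monomials therefore has mean $\int e^{-zs}d\mu(s)$ for a signed measure $\mu$,
which we call its \emph{spectrum}. This mean is an entire function of $z$.
Multiplying statistics from disjoint subsamples convolves their spectra.

\paragraph{Step 1: a small mean near $z=0$.}
Let $w_i=-(x_i-\bar x)v_i/(\hat ar_i)$, computed on the main sample at
$(\hat a,b)$. The efficient score of that sample is $\sum w_i(u_i-1)$, with mean
$h_0(z)=\sum w_i(e^{-zr_i}-1)$. Since $\sum w_ir_i=0$, the function $h_0$
vanishes to second order at the origin. Let $\Psi_g$ be the average of
$(1-u_i)/r_i$ over expansion group $g$, and let $\psi_g(z)$ be its mean. Define
$h_j=\{h_{j-1}-h_{j-1}(0)\}/\psi_j$ and
\[
U^0=\sum_{\rm main}w_i(u_i-1)-\sum_{j=2}^{m_0-1}h_j(0)\Psi_1\cdots\Psi_j.
\]
Its mean is $h_{m_0}\psi_1\cdots\psi_{m_0}$. This step is a version of higher
order orthogonalization with sample splitting \citep{wl1996,bjw2026}.

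\paragraph{Step 2: a small mean along the imaginary axis.}
Choose a subset $A$ of filter group $g$ by drawing its size uniformly from
$\{1,\ldots,\sigma\}$ and then its members uniformly. Let $Y_g$ be the average of
$u_A$ over this choice, and let $y_g(z)$ be its mean. Put
\[
W=\sum_{A\subset\{1,\ldots,m\},\ |A|\le m_3}\ \prod_{g\in A}(1-Y_g)
\prod_{g\le m,\ g\notin A}Y_g.
\]
The statistic $W$ is close to one. Its mean at $z=\ii\omega$, however, is
exponentially small for $\omega_0\le|\omega|\le L$ provided that
\begin{equation}\label{eq:F}
\sum_{g\le m_1}\{1-|y_g(\ii\omega)|\}\ge c_0m
\qquad\text{for all }\omega_0\le|\omega|\le L.
\end{equation}
This condition involves only $b$ and the covariates of the risk set.

\paragraph{Step 3: removing what is left.}
Under \eqref{eq:F}, Lemma~\ref{lem:local} constructs an indicator $V_0$ and
statistics $F_t$ whose means, up to the common factor $\E V_0$, are averages of
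$e^{-zs}$ over $s$ very near $t$. Lemma~\ref{lem:match} then supplies small
coefficients $\alpha_t$ for which the mean of
\begin{equation}\label{eq:U}
U=V_0WU^0-\sum_{t\in\cT}\alpha_tF_t
\end{equation}
is at most $1/K$ in norm for every baseline.

If \eqref{eq:F} fails in the discrete case, we take $U=U^0$. A table is
\emph{regular} if $b\in\cB$, it is balanced, and, in the continuous case,
\eqref{eq:F} holds. For an irregular table we take $U=0$ and $\hat I=n\Id$.

\subsection{Asymptotic Results}

Limits are taken as $n\to\infty$ and $K\to\infty$ with $\beta$ and $\theta$
fixed. Fix $0<\varepsilon<1/2$.

\begin{thm}\label{thm:upper}
Assume C1 and C2, and either
\begin{itemize}
\item[(a)] the discrete case, with $\beta$ Diophantine and
$\log K\le n^{(d+1)/2-\varepsilon}$; or
\item[(b)] the continuous case, with $\log\log K=o(n)$.
\end{itemize}
Then under \eqref{eq:alt}, for every sequence of baselines, the vectors
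$\cI_\ell^{1/2}(b_{K\ell}-\beta_\ell)$, $\ell=1,\ldots,J$, converge in
distribution to independent standard normal vectors, and
\[
\sup_x\big|\Pr\{T_K(G)\le x\}-\Pr\{\chi^2_p(\theta^\top H\theta/N)\le x\}\big|\to0.
\]
In particular, $T_K(G)\to\chi^2_p$ in distribution under $H_0$.
\end{thm}

The next theorem applies to all tests, including those that store every record
and know $\beta$. Taking $\delta_\ell=G_\ell\theta$ gives the alternatives
\eqref{eq:alt}.

\begin{thm}\label{thm:lower}
Assume C1, and either
\begin{itemize}
\item[(a)] the discrete case, with $\beta$ Diophantine and
$\log K\ge n^{(d+1)/2+\varepsilon}$; or
\item[(b)] the continuous case, with $\log K\ge n^22^n$.
\end{itemize}
Fix $\delta_1,\ldots,\delta_J\in\mathbb R^p$. Let $\E_0$ refer to
$\beta_\ell=\beta$ and $\E_1$ to $\beta_\ell=\beta+N^{-1/2}\delta_\ell$. Every
sequence of tests $\phi_n$ satisfies
\[
\limsup\big(\inf\E_1\phi_n-\sup\E_0\phi_n\big)\le0,
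\]
where the infimum and supremum are over baselines satisfying C2. In case (a) it
suffices to consider baselines that do not depend on the covariates.
\end{thm}

Finally, we let the stream be infinite. Call $(\beta_1,\ldots,\beta_J)\in\cB^J$
\emph{indistinguishable} from $\beta$ at block size $n$ if the following holds.
There are two laws for the increments on $[a_-,a_+]^J$, drawn independently of
covariates and censoring, such that a block has the same distribution under these
coefficients with the first law as under the constant coefficient $\beta$ with
the second.

\begin{thm}\label{thm:ident}
Assume C1 and the discrete case, with $\beta$ Diophantine. For all large $n$,
every $(\beta_1,\ldots,\beta_J)\in\cB^J$ with
$\max_\ell|\beta_\ell-\beta|\le\exp(-n^{d+\varepsilon})$ is indistinguishable
from $\beta$, and none with
$\max_\ell|\beta_\ell-\beta|\ge\exp(-n^{d-\varepsilon})$ is.
\end{thm}

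The three proofs are given in Appendices~\ref{app:A}, \ref{app:B}
and~\ref{app:C}, respectively.

\section{Discussion}\label{sec:disc}

Grouping of event times, together with a changing baseline, limits the length of
a stream that can be analyzed efficiently. In the two designs studied here the
limit is far beyond the polynomial range, and it grows with the variety of the
covariates. Up to the slack in the exponents, it is the same for online
procedures as for procedures that keep all the data. In the discrete case
efficiency is lost long before identification becomes the obstacle, because
$(d+1)/2<d$.

The discrete results are pointwise in $\beta$, and we claim no uniformity over
$\beta$. Some coefficients must be excluded. At $\beta=0$, for instance,
$\sum_i(x_i-\bar x)Z_i$ has mean zero for every baseline. In the continuous case
the lower bound uses the freedom in C2 for a baseline to depend on the case mix
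of its block, as is usual in fixed effects models.

The score \eqref{eq:U} is designed to reach the threshold. Its subsamples fit
only into very large blocks, and we make no claim about its running time or
finite sample behavior. A practical version remains to be developed. Other open
questions are the constant $c$, if there is one, at which the continuous
transition $\log\log K=cn$ occurs, and the thresholds when the grid becomes finer
with $n$.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:A}

The letters $c$ and $C$ denote positive constants that may change from line to
line and do not depend on $n$, $K$, the table or the baselines. All statements
are for large $n$. The total variation of a measure is $\|\mu\|$, and vectors are
treated by coordinates. Put $q_-=e^{-a_+r_+}$.

\subsection{Regular Tables}

\begin{lem}\label{lem:reg}
There are $c_*>0$ and $0<c_0\le1/4$ with the following properties. A table is
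balanced with probability $1-O(e^{-cn})$. In the continuous case \eqref{eq:F}
holds with probability tending to one, uniformly in $b\in\cB$. In the discrete
case \eqref{eq:F} holds for every balanced table if $|b-\beta|\le n^{-d}$.
\end{lem}

\begin{proof}
Generate survival in each interval by comparing an independent uniform variable
with the survival probability. Every risk set contains the subjects with
$C_{ki}=J$ whose $J$ uniform variables are all below $q_-$. These form an
independent thinning of the block, with retention probability bounded below. The
first claim follows from Hoeffding's inequality, since balance is preserved when
subjects are added.

In the continuous case the $r_i$ have a bounded density on $[r_-,r_+]$. For
$|\omega|\ge\omega_0$, the angle $\omega r_i$ therefore falls in a given arc of
length $\lambda$ with probability at most $C\lambda$. Consider a fixed set of $B$
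subjects. If the average of $e^{-\ii\omega r_i}$ over it has modulus above
$1-\lambda^2$, then at least half of the angles lie within $\pi\lambda$ of its
argument, and so within $2\pi\lambda$ of each other. For small $\lambda$ this has
probability at most $2^B(C\lambda)^{B/2-1}\le(C'\lambda)^{B/4}$. The probability
that it happens in at least half of $m_1$ fixed disjoint sets is at most
$2^{m_1}(C'\lambda)^{Bm_1/8}$.

With probability tending to one, the first $m_1B$ members of the risk set are
among the first $Cm_1B$ subjects of the block. There are at most $2^{Cm_1B}$
possibilities for them. Take a union bound over these and over a grid of values
of $\omega$ with spacing $\lambda^2/(2r_+)$, which has $e^{o(m)}$ points. The
bound tends to zero for a small fixed $\lambda$. Since $y_g(\ii\omega)$ is
$r_+$-Lipschitz, the sum in \eqref{eq:F} is then at least $m_1\lambda^2/4$.

In the discrete case, suppose that $\omega_0\le|\omega|\le L$ and that every
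coordinate of $\omega r(b)-2\pi j$ is less than $2\pi/\sigma$ in absolute value,
for some $j\in\mathbb Z^d$. Then $0<|j|\le CL$ and
$\dist\{j,\mathbb R\,r(\beta)\}\le C/\sigma+CLn^{-d}\le C'/\sigma$. This
contradicts \eqref{eq:dio} for small $\eta$. Hence some relative risk $r$ has
$\dist(\omega r,2\pi\mathbb Z)\ge2\pi/\sigma$. At least $\lfloor m_1/d\rfloor$ of
the first $m_1$ groups have that relative risk, and each satisfies
\[
|y_g(\ii\omega)|=\Big|\sigma^{-1}\sum_{j=1}^\sigma e^{-\ii\omega jr}\Big|
\le\frac1{\sigma|\sin(\omega r/2)|}\le\frac12.\qedhere
\]
\end{proof}

\subsection{Matching a Laplace Transform}

The next lemma adapts the iteration used in irregular sampling by
\citet{fg1992}. Its kernel decays exponentially and has a very flat Fourier
transform at the origin.

\begin{lem}\label{lem:match}
Let $\cJ$ be a compact interval, $\gamma,R>0$, $0<\kappa'\le\kappa$ and
$M=\lceil\kappa R\rceil\ge2$. Suppose that $\gamma\kappa\log^2M$ is below a small
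absolute constant. Let $\Phi$ have Fourier transform
$\hat\Phi(\omega)=1-\tanh^{2M}\{\omega/(8\kappa)\}$, and put
$\varpi(s)=e^{\kappa'\dist(s,\cJ)}$ and $\|f\|_*=\int\varpi|f|$. Then
\begin{gather}
|\hat\Phi(\omega)|\le\min\{2,\,4Me^{-|\omega|/(4\kappa)}\},\qquad
|\Phi(s)|\le C\kappa(\log M)e^{-4\kappa|s|},\label{eq:ker}\\
\|\Phi(\cdot-s)-\Phi(\cdot-s')\|_*\le C\gamma\kappa(\log M)^2\varpi(s)
\qquad\text{if }|s-s'|\le3\gamma.\label{eq:dipole}
\end{gather}
For each $t$ in $\cT=\{t\in\gamma\mathbb Z:\dist(t,\cJ)\le R\}$, let $\rho_t$ be
a probability measure on $[t-2\gamma,t+2\gamma]$. For every finite signed measure
$\mu$ on $\cJ$ there are numbers $\alpha_t$ with
$\sum_\cT|\alpha_t|\varpi(t)\le C\|\Phi*\mu\|_*$ such that, for real
$|z|\le\kappa'/2$,
\[
\Big|\int e^{-zs}d\mu-\sum_{t\in\cT}\alpha_t\int e^{-zs}d\rho_t\Big|
\le C\|\Phi*\mu\|_*\exp\Big(|z|\max_{s\in\cJ}|s|-\kappa'R/2\Big).
\]
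\end{lem}

\begin{proof}
For $|y|\le1/2$ we have $|\tanh(x+\ii y)|\le1$ and
$|1-\tanh^2(x+\ii y)|\le4e^{-2|x|}$. The first bound in \eqref{eq:ker} therefore
holds throughout $|\operatorname{Im}\omega|\le4\kappa$, with
$\operatorname{Re}\omega$ in the exponent. Moving the inversion integral to the
edges of this strip gives the second bound, and also
$|\Phi'(s)|\le C(\kappa\log M)^2e^{-4\kappa|s|}$. Since
$\varpi(s+x)\le\varpi(s)e^{\kappa|x|}$, \eqref{eq:dipole} follows.

For $t\in\gamma\mathbb Z\setminus\cT$ let $\rho_t$ be the point mass at $t$.
Define $Df=\sum_{t\in\gamma\mathbb Z}(\int_t^{t+\gamma}f)\rho_t$, which moves
mass by at most $3\gamma$. Set
\[
f_0=\Phi*\mu,\qquad f_{j+1}=\Phi*(f_j-Df_j).
\]
By \eqref{eq:dipole}, $\|f_{j+1}\|_*\le\|f_j\|_*/2$. Thus $f=\sum_jf_j$ satisfies
$\|f\|_*\le2\|f_0\|_*$ and $f=\Phi*(\mu+f-Df)$. Take
$\alpha_t=\int_t^{t+\gamma}f$, so that
$\sum_{\gamma\mathbb Z}|\alpha_t|\varpi(t)\le C\|f_0\|_*$.

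The Laplace transform of $\Phi$ at $z$ is
$\chi=1-(-1)^M\tan^{2M}\{z/(8\kappa)\}$, and $|\chi-1|\le e^{-M}$. Transforming
the equation for $f$ gives
\[
\int e^{-zs}d(\mu-Df)=(\chi^{-1}-1)\int e^{-zs}f(s)\,ds.
\]
Finally, $e^{-zs}\le\varpi(s)^{1/2}\exp(|z|\max_\cJ|\cdot|)$. This bounds the
right side as claimed. It also bounds the terms of $Df$ with $t\notin\cT$, for
which $\varpi(t)^{1/2}\le\varpi(t)e^{-\kappa'R/2}$.
\end{proof}

\subsection{Statistics with Localized Spectra}

In this subsection and the next we fix a balanced table and suppose that its
parameters are $(a,b)$, where $b\in\cB$ is the trial value. Write $\|\cdot\|_4$
for the $L^4$ norm and $\|\cdot\|_\circ$ for the $L^4$ norm given the pilot. Put
$\zeta=\sigma|z|+1/B$. Hoeffding's inequality and $m^2\sigma^2/n_0=m/B^2$ give
\begin{equation}\label{eq:pilot}
\Pr(|z|>x)\le2e^{-cn_0x^2},\qquad
\E e^{Cm\zeta}=e^{o(m)}\quad\text{for each fixed }C.
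\end{equation}
Let $\bar u$ be the average of the $u_i$ in filter group $g$. By Maclaurin's
inequality, the average of $u_A$ over its subsets of size $j$ is at most
$\bar u^j\le e^{j(\bar u-1)}$. Since $j\le\sigma$ and the group has $B\sigma^2$
members, Hoeffding's lemma gives $\|Y_g\|_\circ\le e^{C\zeta}$. Also
$y_g(z)\ge e^{-C\zeta}$, and $(y-1)^4\le y^4-1-4(y-1)$ for $y\ge0$. Hence
\begin{equation}\label{eq:Y}
\|Y_g\|_\circ\le e^{C\zeta},\qquad\|1-Y_g\|_\circ\le C\zeta^{1/4}e^{C\zeta}.
\end{equation}

Set $\cJ=[3mr_-/4,\,2m\sigma r_+]$, $\gamma=m^2/L$ and
$n_1=\lfloor q_-n_0/4\rfloor$. Let $R=1$ in the continuous case and $R=n_1r_-/2$
in the discrete case. The following lemma is related to the density of random
subset sums \citep{lueker1998}, but it also controls moments.

\begin{lem}\label{lem:local}
Suppose that \eqref{eq:F} holds. There is an indicator $V_0$, which is constant
or depends only on the reserve, with $\Pr(V_0=0)\le e^{-cn_0}$. For every $t$ with
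$\dist(t,\cJ)\le R$ there are a statistic $F_t$ and a probability measure $\rho_t$
on $[t-2\gamma,t+2\gamma]$, neither depending on $a$, such that
\[
\E(F_t\mid\mathrm{pilot})=\E V_0\int e^{-zs}d\rho_t(s),\qquad
\|F_t\|_\circ\le\exp\{o(m)+Cm\zeta+C\dist(t,\cJ)\}.
\]
\end{lem}

\begin{proof}
The product $Y_1\cdots Y_{m_1}$ is the average of $u_A$ over a random set $A$.
Let $\varrho$ be the law of $s_A$. It is supported in $[0,m_1\sigma r_+]$, and by
\eqref{eq:F} its Fourier transform is at most $e^{-c_0m}$ in modulus for
$\omega_0\le|\omega|\le L$.

Let $f$ be the density of $\varrho$ convolved with a centered normal law of
standard deviation $m/L$. Then $\max f\ge c/n$. Let $f_0$ be the contribution of
$|\omega|\le\omega_0$ to the inversion integral for $f$. We have
$|f-f_0|\le Le^{-c_0m}+Le^{-m^2/2}=o(1/n)$. Bernstein's inequality for
bandlimited functions gives $|f_0'|\le\omega_0\sup|f_0|$. So if $t_0$ is the
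smallest maximizer of $f_0$, then $f(t)\ge c/n$ for $|t-t_0|\le2r_+$. On the
other hand, $f(t)\le L\{\varrho[t-\gamma,t+\gamma]+e^{-m^2/2}\}$. Therefore
\[
\varrho[t-\gamma,t+\gamma]\ge c/(nL)\qquad\text{for }|t-t_0|\le2r_+,
\]
and in particular $0\le t_0\le m_1\sigma r_+$. For such $t$, let $F_t'$ be the
average of $u_A$ conditional on $|s_A-t|\le\gamma$. Its spectrum is a probability
measure on $[t-\gamma,t+\gamma]$, and $0\le F'_t\le CnL\,Y_1\cdots Y_{m_1}$. It
remains to translate these spectra.

\emph{Continuous case.} Take $V_0=1$. If $\dist(t,\cJ)\le1$, then
$0\le t-t_0\le3mr_+$. Draw one subject from each of the filter groups
$m_1+1,\ldots,m_2$. The partial sums of their relative risks start at zero, have
steps at most $r_+$, and end at or beyond $3mr_+$. They must visit
$[t-t_0,t-t_0+r_+]$. By the pigeonhole principle, there are $j$ and a point $t'$
of this interval such that the $j$th partial sum is within $\gamma$ of $t'$ with
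probability at least $c\gamma/m\ge c/L$. Let $F_t$ be $F'_{t-t'}$ times the
average of the corresponding monomial conditional on that event. It has the
required spectrum, and $0\le F_t\le CnL^2\,Y_1\cdots Y_{m_1+j}$. The norm bound
follows from \eqref{eq:Y}, independence and \eqref{eq:sizes}.

\emph{Discrete case.} Let $r$ be the relative risk in the reserve and
$q=e^{-ar}$. For an integer $|j|\le n_1$, let $\xi$ be the number of survivors
among the first $n_0+j$ members of the reserve, and define
\[
V_j=1\{\xi-j\ge2n_1\}\binom{n_0}{\xi-j}\Big/\binom{n_0+j}{\xi}.
\]
Summing against the binomial law of $\xi$ gives $\E V_j=q^j\,\E V_0$, for negative
as well as positive $j$. Hoeffding's inequality gives $\Pr(V_0=0)\le e^{-cn_0}$.
Let $\bar\xi=\xi/(n_0+j)$. Comparing the factors in the ratio one by one shows
that $V_j\le\bar\xi^{\,j}$, and $V_j$ vanishes unless $\bar\xi\ge c$. Hence
\[
V_je^{j\hat ar}\le\exp\{C|j|(|z|+|\bar\xi-q|)\},\qquad
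\|V_je^{j\hat ar}\|_\circ\le2\exp(C|j||z|+Cj^2/n_0).
\]
Given $t$, let $j$ be an integer nearest to $(t-t_0)/r$. Then
$|j|\le Cm\sigma+\dist(t,\cJ)/r_-\le n_1$, so the last exponent is at most
$Cm\zeta+C\dist(t,\cJ)$. The statistic $F_t=F'_{t-jr}V_je^{j\hat ar}$ has the
stated properties.
\end{proof}

\subsection{The Score of One Table}

\begin{prop}\label{prop:table}
Uniformly over regular tables and over $(a,b)$,
\[
\|U-S(a,b)\|_4=o(n^{1/2}),\qquad\|\hat I-I(a,b)\|_4=o(n).
\]
Moreover, $|\E U|\le1/K$ if \eqref{eq:F} holds, and $|\E U|\le e^{-m_0}$
otherwise.
\end{prop}

\begin{proof}
The claim about $\hat I$ follows from $|\hat I-I|\le Cn|z|$.

\emph{The mean of $U^0$.} On the complex disc $|z|\le1/(2r_+)$ we have
$|\psi_g(z)-z|\le|z|/2$. Thus each $h_j$ is analytic there, and the maximum
principle gives $|h_j|\le Cn(8r_+)^j$. Consequently
\begin{equation}\label{eq:near}
|h_{m_0}\psi_1\cdots\psi_{m_0}(z)|\le Cne^{-3m_0}\qquad
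\text{for complex }|z|\le\omega_0.
\end{equation}
The spectrum of $U^0$ lies in $[0,m_0r_+]$. There is a constant $C_1\ge1$, not
depending on $c_1$, such that both its total variation and $|U^0|$ are at most
$nC_1^{m_0}$. Choose $c_1$, and then $c_2\le1/4$, so small that
\begin{equation}\label{eq:const}
(e^3C_1)^{m_0}\le e^{c_0m},\qquad(2e^2m/m_3)^{m_3}\le e^{m_0}.
\end{equation}
By \eqref{eq:pilot} and \eqref{eq:near},
$|\E U^0|\le Cne^{-3m_0}+2nC_1^{m_0}e^{-cn_0}\le e^{-m_0}$.

\emph{$U^0$ is close to $S$.} Write
$\sum w_i(u_i-1)=\sum w_ie^{\hat ar_i}(Z_i-q_i)+h_0(z)$. The coefficients of
$Z_i-q_i$ differ from those in \eqref{eq:score} by $O(|z|+n_0/n)$, only $O(n_0)$
subjects are omitted, and $|h_0(z)|\le Cnz^2$. So this sum differs from $S$ by
$o(n^{1/2})$ in $L^4$. Next, $\|\Psi_g\|_\circ\le C(|z|+n_0^{-1/2})$ for $g\le2$,
and $\|\Psi_g\|_\circ\le C(|z|+B^{-1/2})$ for $g>2$. The remaining part of $U^0$
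thus has conditional norm at most
\[
Cn(|z|+n_0^{-1/2})^2\sum_{0\le j<m_0}\{C(|z|+B^{-1/2})\}^j.
\]
The last sum is always at most $C^{m_0}$, and is at most $2$ outside an event of
probability $2e^{-cn_0}$. Its contribution in $L^4$ is therefore $O(n/n_0)$, and
$\|U^0-S\|_4=o(n^{1/2})$. From now on assume \eqref{eq:F}.

\emph{$V_0W$ is close to one.} The sum defining $W$ equals one if it is taken
over all subsets of $\{1,\ldots,m\}$. For each fixed $\lambda\in(0,1)$,
\eqref{eq:Y} implies $\|1-Y_g\|_\circ\le\lambda e^{C_\lambda\zeta}$. With
$\lambda$ small,
\[
\|1-W\|_\circ\le2^m\lambda^{m_3}e^{Cm\zeta}\le e^{-m+Cm\zeta}.
\]
Since $|U^0|\le ne^{m/4}$, it follows from \eqref{eq:pilot} that
$\|(V_0W-1)U^0\|_4\to0$.

\emph{The spectrum of $WU^0$.} By \eqref{eq:const}, the spectrum of $W$ has total
variation at most $\sum_{|A|\le m_3}2^{|A|}\le e^{m_0}$. By \eqref{eq:F}, the
modulus of the mean of $W$ at $z=\ii\omega$ is at most
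\[
\sum_{|A|\le m_3}2^{|A|}e^{|A|-c_0m}\le e^{m_0-c_0m}
\qquad\text{for }\omega_0\le|\omega|\le L.
\]
Let $\mu$ be the spectrum of $WU^0$, which is supported in $\cJ$. Using
\eqref{eq:near} for $|\omega|\le\omega_0$ and the last display otherwise, we get
\begin{equation}\label{eq:mu}
\|\mu\|\le e^m,\qquad
\Big|\int e^{-\ii\omega s}d\mu(s)\Big|\le Cne^{-2m_0}\le e^{-m_0}
\quad\text{for }|\omega|\le L.
\end{equation}

\emph{The correction.} Apply Lemma~\ref{lem:match} to $\mu$, with
$\kappa=L/m^5$, $\kappa'=L/m^6$ and the measures $\rho_t$ of
Lemma~\ref{lem:local}. Its hypothesis holds because $\gamma\kappa=m^{-3}$ and
$\log M=o(m)$. This defines $\cT$ and $\alpha_t$ in \eqref{eq:U}; they depend on
the outcomes only through the pilot. By \eqref{eq:ker}, \eqref{eq:mu} and Fourier
inversion,
\[
\sup|\Phi*\mu|\le CLe^{-m_0}+CM\kappa e^{m-m^5/4}\le C'Le^{-m_0}.
\]
Use this bound within distance $m/\kappa$ of $\cJ$, where $\varpi\le e$. Further
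away use $|\Phi*\mu(s)|\le C\kappa(\log M)e^{m-4\kappa\dist(s,\cJ)}$. The result
is
\[
\|\Phi*\mu\|_*\le CnLe^{-m_0}+C(\log M)e^{-2m}\le e^{-m_0/2}.
\]
As $\kappa'\to\infty$, the two lemmas give
$\|\sum\alpha_tF_t\|_\circ\le\exp\{-m_0/2+o(m)+Cm\zeta\}$. By \eqref{eq:pilot}
the correction tends to zero in $L^4$, which proves $\|U-S\|_4=o(n^{1/2})$.

Finally,
\[
|\E(U\mid\mathrm{pilot})|
=\E V_0\,\Big|\int e^{-zs}d\Big(\mu-\sum\alpha_t\rho_t\Big)\Big|
\le C\exp\{Cn-LR/(2m^6)\}.
\]
In the discrete case $LR/m^6\ge cn^{(d+1-\varepsilon)/2}/\log^{14}n$. In the
continuous case $LR/m^6=(n/m)^6n\log K$. Each is of larger order than $n+\log K$,
so the bound is at most $1/K$.
\end{proof}

\subsection{The Recursion}

Fix $\ell$ and drop it from quantities indexed by $k$. Put
$D_k=\hat\cI_k(b_k-\beta_\ell)$. By \eqref{eq:rec},
\[
D_k=D_{k-1}+\xi_k,\qquad\xi_k=U_k+\hat I_k(b_{k-1}-\beta_\ell).
\]
Every $\hat I_k$ lies between $cn\Id$ and $Cn\Id$, so
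$|b_k-\beta_\ell|\le C|D_k|/(nk)$.

\emph{The start.} The log likelihood of a table is concave in $(\log a,b)$, with
third derivatives of order $n$. Its information is at least $cn\Id$ when the
table is balanced. By Hoeffding's inequality and a Taylor expansion, its
maximizer has coefficient $\beta_\ell+I_k^{-1}S_k+O(n^{-1}\log n)$ with
probability $1-O(1/n)$. Averaging $K_0\le1+\log n$ such estimates gives
$D_{K_0}=O_p\{(nK_0)^{1/2}\}$.

\emph{One update.} Let $b=b_{k-1}$ and $\Delta=\beta_\ell-b$, and suppose that
$|\Delta|\le\epsilon_n=n^{-1/2}K_0^{-1/4}$. Condition on earlier blocks and on the
covariates and risk set of a regular table. The likelihood ratio of
$(a,\beta_\ell)$ to $(a,b)$ is
\[
\Lambda=\prod_i\{1+\lambda_i(Z_i-q_i)\},\qquad
\lambda_i=-\frac{ar_ix_i^\top\Delta}{1-q_i}+O(|\Delta|^2).
\]
Distinct products of the $Z_i-q_i$ are orthogonal under $(a,b)$. Hence the terms
of degree two or more in $\Lambda$ have total $L^2$ norm $O(n|\Delta|^2)$, and
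$\|\Lambda-1\|_2=O(n^{1/2}|\Delta|)$. Proposition~\ref{prop:table} and the
Cauchy--Schwarz inequality give
\[
\E_{a,\beta_\ell}U=\E_{a,b}(U\Lambda)=\E_{a,b}U+I(a,b)\Delta+o(n|\Delta|).
\]
In the same way, under the true law $\E|U-S_k|^2=o(n)$ and
$\E|\hat I-I_k|=o(n)$. Here we use that $S$ and $I$ change by
$O(n|\Delta|)=o(n^{1/2})$ when $b$ is replaced by $\beta_\ell$.

If \eqref{eq:F} fails for a regular table, then $|b-\beta|>n^{-d}\ge e^{-m_0}$ by
Lemma~\ref{lem:reg}. So in all cases
$|\E_{a,b}U|\le1/K+|\Delta|+CN^{-1/2}$. Irregular tables have probability $o(1)$,
are determined before the $Z_i$ are seen, and give $\xi_k=-n\Delta$. Let $\E_k$
denote expectation given the first $k-1$ blocks. We have shown that there is a
sequence $\eta\to0$ such that, whenever $|b_{k-1}-\beta_\ell|\le\epsilon_n$,
\begin{equation}\label{eq:step}
|\E_k\xi_k|\le\eta n(|b_{k-1}-\beta_\ell|+N^{-1/2}),\quad
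\E_k|\xi_k-S_k|^2\le\eta n,\quad\E_k|\hat I_k-I_k|\le\eta n.
\end{equation}

\emph{Summation.} Let $\tau$ be the first $k\ge K_0$ with
$|b_k-\beta_\ell|>\epsilon_n$, and put
$M_k=\sum_{K_0<j\le\min(k,\tau)}(\xi_j-\E_j\xi_j)$. The increments of this
martingale have variance $O(n)$. For $K_0\le k\le\min(\tau,K)$, \eqref{eq:step}
gives
\begin{equation}\label{eq:drift}
|D_k-D_{K_0}-M_k|\le C\eta\sum_{K_0\le j<k}|D_j|/j+\eta(nk)^{1/2}.
\end{equation}
By the H\'ajek--R\'enyi inequality, $\max_k|M_k|/k=O_p\{(n/K_0)^{1/2}\}$. Divide
\eqref{eq:drift} by $k$ and take the maximum to obtain the same bound for
$|D_k|/k$. Thus $|b_k-\beta_\ell|=O_p\{(nK_0)^{-1/2}\}=o_p(\epsilon_n)$ uniformly
up to $\min(\tau,K)$, and so $\Pr(\tau\le K)\to0$.

On the event $\tau>K$, let $\Gamma=\sum_{k=K_0}^K|D_k|k^{-5/4}$. Multiply
\eqref{eq:drift} by $k^{-5/4}$ and sum, using $\sum_{k>j}k^{-5/4}\le4j^{-1/4}$ and
$\E|M_k|\le C(nk)^{1/2}$. This gives
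$\Gamma\le4C\eta\Gamma+O_p(n^{1/2}K^{1/4})$. Therefore
$\sum_j|D_j|/j\le K^{1/4}\Gamma=O_p(N^{1/2})$. Since $K_0=o(K)$,
\eqref{eq:step} and \eqref{eq:drift} now yield
\[
D_K=\sum_{k\le K}S_{k\ell}+o_p(N^{1/2}),\qquad\hat\cI_{K\ell}=\cI_\ell+o_p(N).
\]

The vectors $(S_{k1},\ldots,S_{kJ})$ are independent over $k$ and have fourth
moments $O(n^2)$. Their components are martingale differences in $\ell$, so their
sum has block diagonal covariance with blocks $\cI_\ell$. These have eigenvalues
of order $N$, and Lyapunov's theorem gives the first conclusion. The eigenvalues
of $H$ are also of order $N$, because
$\theta^\top H\theta=\min_b\sum_\ell(G_\ell\theta-b)^\top\cI_\ell(G_\ell\theta-b)$.
It follows that $H^{-1/2}(Q-N^{-1/2}H\theta)$ is asymptotically standard normal
and $\hat H=H+o_p(N)$, which gives the second conclusion. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:B}

We compare two priors on the baselines, as in moment matching lower bounds
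\citep{lns1999}. We need Khintchine's flatness theorem \citep[see][]{kl1988}: a
convex body in $\mathbb R^d$ contains an integer point if, for every nonzero
$j\in\mathbb Z^d$, the range of $x\mapsto j^\top x$ on the body has length
greater than a constant depending only on $d$. We also need the following.

\begin{lem}\label{lem:vand}
Let $M\ge n$, and let $s_1,\ldots,s_M\in[0,Cn]$ be at least $\lambda$ apart, where
$0<\lambda\le1$. For any real $f_1,\ldots,f_M$ there is a signed measure $\nu$ on
the points $a_-+j(a_+-a_-)/M$, $0\le j<M$, with $\int e^{-as_l}d\nu(a)=f_l$ for
all $l$ and $\|\nu\|\le(C'M/\lambda)^M\max_l|f_l|$.
\end{lem}

\begin{proof}
The numbers $x_l=\exp\{-(a_+-a_-)s_l/M\}$ lie in $[c,1]$ and are at least
$c\lambda/M$ apart. The masses of $\nu$ are the coefficients of the polynomial of
degree less than $M$ that equals $e^{a_-s_l}f_l$ at $x_l$. The absolute
coefficients of each Lagrange basis polynomial sum to at most
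$\{2M/(c\lambda)\}^{M-1}$.
\end{proof}

\emph{Reduction to one table.} Give every subject an independent survival
indicator in every interval, whether or not the subject is at risk. The observed
data are a function of these indicators, the covariates and the censoring. We may
therefore assume that every table has all $n$ subjects.

Fix $\ell$, the covariates of a block, and $a_0\in[a_-,a_+]$. Let $P_{a,b}$ be the
law of the table on $\{0,1\}^n$. Write $P_a=P_{a,\beta}$, and let $\dot P$ be the
derivative of $P_{a_0,\beta+t\delta_\ell}$ at $t=0$. For a function $f$ on
$\{0,1\}^n$ put $\|f\|_0^2=\sum|f|^2/P_{a_0}$, so that $\|f\|_0\le e^{Cn}\max|f|$.
We will construct a real signed measure $\nu$ on $[a_-,a_+]$, of total mass zero,
such that
\begin{equation}\label{eq:claim}
\|\nu\|\le K^{1/4},\qquad\E\Big\|\dot P-\int P_a\,d\nu(a)\Big\|_0^2=o(n).
\end{equation}
The expectation is over the covariates, on which $\nu$ may depend.

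Given \eqref{eq:claim}, let $t=N^{-1/2}$ and write $\nu=\nu_+-\nu_-$. Under
$\E_0$, draw $a_{k\ell}$ from $t\nu_+$ plus a point mass $1-t\|\nu\|/2$ at $a_0$.
Under $\E_1$ use $\nu_-$ in place of $\nu_+$. Make the draws independently over
tables given the covariates. The resulting laws $Q_0$ and $Q_1$ of a table satisfy
$Q_0\ge P_{a_0}/2$ and
\[
\Big\|Q_1-Q_0-t\Big(\dot P-\int P_a\,d\nu\Big)\Big\|_0
\le t^2(1+\|\nu\|)e^{Cn}=o(t),
\]
because $\log K/n\to\infty$. The Kullback--Leibler divergence of $Q_1$ from $Q_0$
is at most $2\|Q_1-Q_0\|_0^2$. The divergence between the two laws of the entire
stream is therefore $o(KJt^2n)=o(1)$. Both laws are mixtures over baselines
satisfying C2, so the theorem follows from Pinsker's inequality.

\emph{Continuous case.} The difference of two subset sums $s_A$ with distinct
index sets contains some $r_i$ with coefficient $\pm1$, and so has a bounded
density. With probability at least $1-C(4/5)^n$, all $2^n$ subset sums are at
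least $5^{-n}$ apart. On this event Lemma~\ref{lem:vand} gives $\nu$ with
\[
\int e^{-as_A}d\nu(a)=\dot P(Z_i=1\text{ for all }i\in A)\quad\text{for all }A,
\qquad\|\nu\|\le\exp(Cn2^n)\le K^{1/4}.
\]
The empty set shows that $\nu$ has mass zero. These $2^n$ equations determine a
signed measure on $\{0,1\}^n$, so $\int P_a\,d\nu=\dot P$. Off the event take
$\nu=0$ and use $\|\dot P\|_0^2\le Cn$. This proves \eqref{eq:claim}.

\emph{Discrete case.} Let $r=r(\beta)$, and let $y\in\mathbb R^d$ have entries
$a_0r_h\delta_\ell^\top x^{(h)}$. Write $y_i$ for the entry belonging to subject
$i$. Then
\[
\dot P/P_{a_0}=-\sum_iy_i\frac{Z_i-q_i}{1-q_i}.
\]
For a small $\epsilon>0$ put $\eta=n^{-1/2-\epsilon}$,
$\lambda=n^{-1/2-2\epsilon}$ and $\Omega=\lambda^{-(d-1)-2\epsilon}$. Consider the
convex body
\[
\{(\omega r+v-\eta y)/(2\pi):|\omega|\le\Omega,\ |v|\le\lambda\}.
\]
The range of $j^\top x$ on it has length $(\Omega|j^\top r|+\lambda|j|)/\pi$. By
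\eqref{eq:dio} this tends to infinity uniformly over nonzero integer $j$. The
flatness theorem gives $|\omega|\le\Omega$ such that
$e^{-\ii\omega r_h}=1-\ii\eta y_h+O(\lambda+\eta^2)$ for every $h$.

The analytic continuation of $P_a$ satisfies
\[
\frac{P_{a_0+\ii\omega}}{P_{a_0}}
=\prod_i\Big\{1+(e^{-\ii\omega r_i}-1)\frac{Z_i-q_i}{1-q_i}\Big\}.
\]
By orthogonality, the terms of degree two or more have total $L^2$ norm
$O(n\eta^2)$. Hence
\begin{equation}\label{eq:mimic}
\|\eta^{-1}\operatorname{Im}P_{a_0+\ii\omega}-\dot P\|_0
\le C\{n^{1/2}(\lambda/\eta+\eta)+n\eta\}=o(n^{1/2}).
\end{equation}

It remains to reach $a_0+\ii\omega$ from real baselines. Let $\nu'$ be the complex
measure whose masses are the Lagrange weights for extrapolation to
$a_0+\ii\omega$ from $M+1$ equally spaced points spanning $[a_-,a_+]$. It has mass
one, and $\|\nu'\|\le(CM\Omega)^M/M!\le(C'\Omega)^M$. Each coordinate of $P_a$ is
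a sum of at most $2^n$ terms $\pm e^{-as}$ with $0\le s\le nr_+$. Its derivative
of order $M+1$ is at most $2^n(nr_+)^{M+1}$ in modulus on
$\operatorname{Re}a\ge0$. By the Hermite--Genocchi formula the extrapolation error
is at most $2^n(Cn\Omega)^{M+1}/(M+1)!$. This is at most $e^{-M}$ for
$M=\lceil C_2n\Omega\rceil$ with $C_2$ large.

Take $\nu=\eta^{-1}\operatorname{Im}\nu'$. It has mass zero and does not depend on
the covariates. Since $\eta^{-1}e^{Cn-M}\to0$, \eqref{eq:mimic} gives the second
part of \eqref{eq:claim}. For small $\epsilon$ we have
$n\Omega\log n=o(n^{(d+1)/2+\varepsilon})$, so
$\|\nu\|\le\exp(Cn\Omega\log n)\le K^{1/4}$. \qed

\section{Proof of Theorem~\ref{thm:ident}}\label{app:C}

Fix $\ell$ and write $r=r(\beta)$ and $r'=r(\beta_\ell)$.

\emph{Small departures are invisible.} By \eqref{eq:dio}, the $M=(n+1)^d$ numbers
$j^\top r$ with $j\in\{0,\ldots,n\}^d$ are at least $n^{-d}$ apart. Let $\Pi$ be
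the uniform law on the $M$ points of Lemma~\ref{lem:vand}. That lemma gives $\nu$
with
\[
\int e^{-aj^\top r}d(\Pi+\nu)=\int e^{-aj^\top r'}d\Pi\quad\text{for all such }j,
\qquad\|\nu\|\le e^{Cn^d\log n}|\beta_\ell-\beta|.
\]
If $|\beta_\ell-\beta|\le\exp(-n^{d+\varepsilon})$, then $\|\nu\|\le1/M$. The
equation for $j=0$ then shows that $\Pi+\nu$ is a probability measure. For every
possible risk set, the pairs $(\beta,\Pi+\nu)$ and $(\beta_\ell,\Pi)$ give the same
law for the table. Drawing the increments independently over $\ell$ proves the
first claim.

\emph{Larger departures are visible.} Suppose that $(\beta_1,\ldots,\beta_J)$ is
indistinguishable from $\beta$. Condition on a fixed list of covariates containing
each value at least $\lfloor n/d\rfloor$ times, and on all subjects being at risk
in interval $\ell$. Write $r'=\lambda(r+\Delta)$ with $\Delta^\top r=0$. Then
$c\le\lambda\le C$. Also $|\beta_\ell-\beta|\le C|\Delta|$, because the vectors
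$x^{(h)}-x^{(1)}$ span $\mathbb R^p$. We may assume $\Delta\ne0$.

Let $\varphi_0$ be the conditional Laplace transform of $a_{k\ell}$ in the PH
model, and $\varphi_1$ that of $\lambda a_{k\ell}$ in the other model. Equating
the probabilities that given subjects all survive yields
\begin{equation}\label{eq:lap}
\varphi_0(j^\top r)=\varphi_1(j^\top r+j^\top\Delta)\qquad
\text{for }j\in\mathcal Q=\{0,\ldots,\lfloor n/d\rfloor\}^d.
\end{equation}
Both are transforms of laws on an interval $[c,C]$. So for each of them
$-\varphi'/\varphi$ and $-\varphi''/\varphi'$ lie in $[c,C]$.

Put $\gamma=n^{-(d-1)+\varepsilon/3}$ and $n'=n/(8d)$. Every translate of the body
$\{v:|v|\le n',\ |v^\top r|\le\gamma\}$ contains an integer point. Otherwise the
flatness theorem would give a nonzero integer $j$ with
$\dist(j,\mathbb R\,r)\le C/n$ and $|j|\le C/\gamma$, contrary to \eqref{eq:dio}.
Let $o$ have all coordinates $n/(2d)$, and put $s_0=o^\top r$. If the center of
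the translate is within $2n'$ of $o$, the integer point belongs to $\mathcal Q$.
This has two consequences.
\begin{itemize}
\item[(i)] Every $t$ with $|t-s_0|\le2n'|r|$ is within $\gamma$ of $j^\top r$ for
some $j\in\mathcal Q$.
\item[(ii)] The centers $o\pm2n'\Delta/|\Delta|$ give $j_\pm\in\mathcal Q$ with
$(j_+-j_-)^\top\Delta\ge2n'|\Delta|$, such that $s_\pm=j_\pm^\top r$ are within
$\gamma$ of $s_0$.
\end{itemize}

Taking logarithms in \eqref{eq:lap} at $j_+$ and $j_-$ shows that
$|s_+-s_-+(j_+-j_-)^\top\Delta|\le C|s_+-s_-|$. Hence $n|\Delta|\le C\gamma\to0$.
Let $f=\varphi_0-\varphi_1$. By \eqref{eq:lap},
$f(j^\top r)=\varphi_1'(j^\top r)\,j^\top\Delta\,\{1+O(\gamma)\}$ for
$j\in\mathcal Q$. Consequently
\begin{equation}\label{eq:rough}
|f(j^\top r)|\le Cn|\Delta|\varphi_1(s_0)e^{C|j^\top r-s_0|},\qquad
|f(s_+)-f(s_-)|\ge cn|\Delta|\varphi_1(s_0).
\end{equation}

Apply Lemma~\ref{lem:match} with $\cJ=[s_0-\gamma,s_0+\gamma]$, $R=n'|r|$ and
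$\kappa=\kappa'=n^{d-1-2\varepsilon/3}$. Let $\mu$ be the difference of the point
masses at $s_+$ and $s_-$, and let each $\rho_t$ be a point mass at a number
$j^\top r$ given by (i). We have $\gamma\kappa\log^2M\to0$, so
$\|\Phi*\mu\|_*=o(1)$ by \eqref{eq:dipole}. Integrate the conclusion of the lemma
over $z$ against each of the two mixing laws, and subtract. With the first bound
in \eqref{eq:rough} this gives
\[
|f(s_+)-f(s_-)|\le o(1)\,n|\Delta|\varphi_1(s_0)+C\exp(Cn-\kappa R/2).
\]
Compare this with the second bound in \eqref{eq:rough}, and use
$\varphi_1(s_0)\ge e^{-Cn}$. We conclude that
\[
|\beta_\ell-\beta|\le C\exp(Cn-cn^{d-2\varepsilon/3})<\exp(-n^{d-\varepsilon}),
\]
which proves the second claim. \qed

\end{document}
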